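# Every Checkpoint Is a Counterexample: Limits on Predicting Plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

A plasticity diagnostic is meant to tell whether a network will still learn. Wang et al. (2026) showed that three rank diagnostics fail at two hand-built checkpoints. We show that the failure is specific neither to these diagnostics nor to these checkpoints. Our setting is two-layer ReLU networks of any polynomial width with Gaussian inputs. First, every checkpoint with polynomially bounded weights has a task on which gradient descent is stuck for exponentially many steps. On the same task, a fresh network, even a single neuron, removes a constant fraction of the loss in polynomially many steps. Second, among checkpoints with distinct neurons, any subset can be made the trainable ones by label changes too small to detect with a prescribed polynomial number of examples. On such tasks, every diagnostic ranks two checkpoints at chance level, whether or not it uses labels. Third, learning one task can destroy plasticity on the next while leaving the checkpoint statistically indistinguishable from a fresh initialization. The main tool is a small label perturbation that removes the gradient near arbitrarily placed neurons and leaves it almost unchanged elsewhere.

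## 1 Introduction

A network trained on earlier tasks may learn a new task worse than a fresh network does (Dohare et al., 2024). Much of the work on this loss of plasticity looks for its signature in the checkpoint. Candidates include dormant neurons (Sokar et al., 2023), low representation rank (Dohare et al., 2024), and missing directions of curvature (Lewandowski et al., 2024).

Wang et al. (2026) asked whether such diagnostics predict the loss reduction that further training achieves. They constructed checkpoints of nearly full representation rank and tangent-kernel rank that are stuck on a task that a random initialization learns. They then proposed Optimization Readiness (OR), which is estimated from labeled examples of the new task and lower-bounds the one-step gain.

Their counterexamples leave three possibilities open. A better structural diagnostic might recognize the bad checkpoints, which look nothing like a random initialization. A diagnostic with labels might succeed at long horizons. Finally, checkpoints that really arise from training might always show the damage. We prove that none of these holds in general for the architecture that they study.

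Our contributions are as follows.

1. **Every checkpoint fails on some task that fresh networks learn** (Theorem 3.4). We assume nothing about rank, conditioning or separation of the neurons. Hence no property of a checkpoint certifies that it is as trainable as a fresh network.
2. **Every diagnostic can be reduced to guessing** (Theorem 3.5 and Corollary 3.6). This holds for any two checkpoints with distinct neurons and reset output layers. The diagnostic may use unlimited computation and far more labeled examples than the networks have parameters.
3. **Loss of plasticity can be invisible** (Theorem 4.1). We give two tasks, fixed before the learner is initialized, such that learning the first prevents learning the second. The resulting checkpoint is close in total variation to a fresh initialization.

## 2 Preliminaries and Problem Setup

Fix an integer $C\ge1$. All results hold once the input dimension $d$ is large enough in terms of $C$. Constants in $O(\cdot)$ may depend on $C$.

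**Networks and tasks.** Inputs are $x\sim N(0,I_d)$, and norms and inner products of functions refer to this distribution. The network is
$$f_\theta(x)=\sum_{j=1}^M v_j\,\mathrm{ReLU}(w_j^\top x),\qquad \theta=(v,W).$$
Its loss on a task $\mathcal T$ is $\mathcal L(\theta;\mathcal T)=\frac12\mathbb E(f_\theta(x)-y)^2$. We call $v$ the head. A checkpoint is *admissible* if
$$M\le d^C,\qquad d^{-C}\le\|w_j\|\le d^C,\qquad |v_j|\le d^C .$$
A *fresh network* is $\theta_{\rm rand}=(0,W)$ with independent $N(0,I_d/d)$ rows. The zero head follows Wang et al. (2026). We write $\hat w=w/\|w\|$ and $\sin(w,w')=(1-\langle\hat w,\hat w'\rangle^2)^{1/2}$. The latter is a metric on lines through the origin.

**Trainability target.** Both layers are trained by SGD with learning rate $\eta$ on independent mini-batches of size $m$. We allow $m=\infty$, which means full-support gradient descent. The $k$-step gain of a run started at $\theta_0$ is
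$$\mathcal G^{(k)}=\frac{\mathcal L(\theta_0;\mathcal T)-\mathcal L(\theta_k;\mathcal T)}{\mathcal L(\theta_0;\mathcal T)} .$$
For $m=\infty$ this is the full-support gain of Wang et al. For finite $m$ they take its expectation, whereas we bound it with high probability.

**Training protocol.** The proofs supply constants $c>0$ and $D\in\mathbb N$ that depend only on $C$. The label scale, learning rate and training budget are
$$\Lambda=d^{2D},\qquad \eta=d^{-4D},\qquad k_0=d^{3D}.$$
By homogeneity, large labels are equivalent to small weights, which is the usual feature-learning regime. Fix any horizon $K\in[k_0,e^d]$ and any batch size $m\ge d^{5D}K^3$. Our tasks do not depend on $K$ or $m$.

**Definition 2.1.** A run *learns* if $\mathcal G^{(k_0)}\ge c$. It is *stuck* if $\mathcal G^{(k)}\le e^{-d}$ for all $k\le K$.

For full-support gradient descent we may take $K=e^d$. For any polynomial horizon, such as $K=k_0^{100}$, a polynomial batch size suffices.

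**Diagnostics.** A *diagnostic* is any, possibly randomized, function of the checkpoints, the input distribution, the training protocol, and at most $d^{20C}$ independent labeled examples of the target task. This covers all label-agnostic metrics. It also covers OR, Hessian ranks and trial training runs when they are computed from such a sample.

## 3 Theoretical Falsification of All Diagnostics

Making one checkpoint stationary is easy: choose residuals orthogonal to its tangent features. We need more. The loss must stay flat in a neighborhood of the checkpoint, so that sampling noise does not free it. The labels must barely change, and other networks must still learn.

**Shared construction.** Set
$$\Delta=d^{-3C},\qquad \varepsilon=d^{-17C},\qquad \tau=d^{-19C},\qquad s=304C+2 .$$
Let $h_s$ be the normalized Hermite polynomial of degree $s$. Let $\gamma>0$ be the corresponding Hermite coefficient of ReLU. For a unit vector $u$, the single-index target $h_u(x)=h_s(u^\top x)$ satisfies
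$$\mathbb E[h_u(x)\,\mathrm{ReLU}(w^\top x)]=\gamma\|w\|\langle u,\hat w\rangle^s .$$
This correlation is what attracts a neuron toward $\pm u$.

Let $B$ be any set of at most $d^C$ unit vectors such that
$$|\langle u,b\rangle|\le d^{-1/4}\quad\text{for all }b\in B. \tag{1}$$
Define
$$\Psi(w)=\sum_{b\in B}\frac{\varepsilon}{1-(1-\tau)\langle b,w\rangle^2}.$$
On the unit sphere, $\Psi$ is very large near $\pm B$ and very small away from it. The first lemma multiplies the correlation by $e^{-\Psi}$ at almost no cost in the labels.

**Lemma 3.1 (masking).** There is a function $g$ with $\|g-h_u\|\le d^{-15C}$ and $\mathbb E[g(x)^2\|x\|^2]=O(d)$ such that, for all $w\ne0$,
$$G(w):=\mathbb E[g(x)\,\mathrm{ReLU}(w^\top x)]=\gamma\|w\|\,\langle u,\hat w\rangle^s\,e^{-\Psi(\hat w)}. \tag{2}$$

Appendix B.1 gives the proof. The points of $B$ may cluster arbitrarily, so interpolation would be ill-conditioned. We use instead that multiplication by $e^{-\Psi}$ is a contraction on a suitable Hilbert space of power series.

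Let $f^\circ$ be the function computed by some admissible checkpoint, possibly $f^\circ=0$. The task $\mathcal T(u,B,f^\circ)$ has labels
$$y=f^\circ(x)+\Lambda\,(g(x)+\zeta),\qquad \zeta\sim N(0,1)\text{ independent of }x .$$
We distinguish two kinds of neuron $(v_j,w_j)$.

- It is *covered* if $\sin(w_j,b)\le\sqrt\tau/2$ for some $b\in B$.
- It is *free* if $v_j=0$, $|\langle u,\hat w_j\rangle|\ge\Delta$, and every $b\in B$ is at distance at least $\Delta$ from $\mathrm{span}(u,w_j)$.

**Lemma 3.2 (covered networks are stuck).** Let $\theta$ be admissible, with $f_\theta=f^\circ$ and all neurons covered. With probability at least $1-d^{-2C}$, the run from $\theta$ on $\mathcal T(u,B,f^\circ)$ is stuck.

**Lemma 3.3 (one free neuron suffices).** Let $\theta$ be admissible, with $|v_j|\le\|w_j\|$ for all $j$. Suppose that every neuron is covered or free, and that at least one is free. With probability at least $1-d^{-2C}$, the run from $\theta$ on $\mathcal T(u,B,f^\circ)$ learns.

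The proofs are in Appendices B.3 and B.4. They also show that the learning run produces a neuron with $|\langle u,\hat w_j\rangle|\ge0.99$. In the stuck run, all such overlaps stay below $2d^{-1/4}$.

**A counterexample at every checkpoint.** Taking $B$ to be the neuron directions of a given network yields our first theorem.

**Theorem 3.4.** For every admissible checkpoint $\theta$, there is a task on which each of the following holds with probability at least $1-d^{-C}$.

1. The run from $\theta$ is stuck.
2. The run from a fresh network of any given width between $1$ and $d^C$ learns.
3. If $|v_j|\le\|w_j\|$ for all $j$, then replacing any one neuron of $\theta$ by a fresh neuron gives a run that learns.

All three runs have initial loss $(1+o(1))\Lambda^2$.

See Appendix B.5 for the proof. The condition in part 3 holds at a zero head and is preserved by small SGD steps on any task, by (7) below.

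The theorem applies to whichever admissible checkpoint a diagnostic rates highest. It also applies to the output of any regularizer or repair, as long as the task may depend on that output. A single neuron drawn independently of the task is enough to escape. This gives a precise form to the argument of Dohare et al. (2024) that lasting plasticity needs a source of randomness.

**Ranking checkpoints.** Wang et al. score a diagnostic by how often it orders two checkpoints correctly. The true order can be changed without the diagnostic noticing.

**Theorem 3.5.** Let $(0,W^1),\dots,(0,W^J)$ be admissible checkpoints with at most $d^C$ neurons in total. Suppose that $\sin(w,w')\ge d^{-C}$ whenever $w$ and $w'$ are rows of different checkpoints. Then there are a unit vector $u$ and tasks $\mathcal T_I$, one for each $I\subseteq\{1,\dots,J\}$, with the following properties.

1. For each $I$ and $i$, with probability at least $1-d^{-2C}$, the run from $(0,W^i)$ on $\mathcal T_I$ learns if $i\in I$ and is stuck if $i\notin I$.
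2. A sample of $d^{20C}$ examples from $\mathcal T_I$ is within total variation $d^{-5C}$ of a sample from the single-index task $y=\Lambda(h_u(x)+\zeta)$.

**Corollary 3.6.** Let $J=2$, and draw the task uniformly from $\{\mathcal T_{\{1\}},\mathcal T_{\{2\}}\}$. With probability at least $1-d^{-C}$, one checkpoint learns and the other is stuck. Every diagnostic, even one that is told $u$, orders their $k_0$-step gains correctly with probability at most $\frac12+d^{-C}$.

Both statements are proved in Appendix B.6. The hidden layers are arbitrary apart from the separation condition, so they may come from an actual continual learning run. There is no conflict with the one-step guarantee for OR, since the gain here comes after a long plateau.

**Deeper networks.** At greater depth we prove a partial result. Consider a feedforward ReLU network with $L$ weight layers and at most $d^C$ parameters. Call $\theta$ *regular* if, for almost every $x$, the activation pattern at $x$ is constant in a neighborhood of $\theta$.

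**Proposition 3.7.** Fix $L$ and an integer $n>2C(L+3)$, and let $d$ be large enough. Let $\theta$ be regular and let $u$ be uniform on the sphere. With probability at least $1-d^{-C}$, there is a function $g$ within distance $d^{-C}$ of $h_n(u^\top x)$ such that $\theta$ is a local minimum for the labels $y=f_\theta(x)+\Lambda(g(x)+\zeta)$.

The proof is in Appendix B.7. Thus $o(d^{2C})$ examples cannot distinguish the unperturbed task from one with zero full-support gain at all horizons. We do not prove that a fresh deep network learns the perturbed task.

## 4 Invisible Loss of Plasticity

So far the task was chosen after the checkpoint. We now fix the tasks first and let training produce the checkpoint.

Fix a width $M\le d^C$. Draw a teacher $\theta^*$ with independent $N(0,1/d)$ parameters, and draw an independent uniform unit vector $u$. Let $B^*$ be the teacher's neuron directions, or the empty set if these violate (1). The two tasks are
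$$\mathcal T_1:\ y=f_{\theta^*}(x)+\zeta,\qquad\qquad \mathcal T_2=\mathcal T(u,B^*,0).$$

The learner receives $n$ examples of $\mathcal T_1$, with empirical loss $\widehat{\mathcal L}$. It trains by Langevin dynamics, that is, by gradient descent with weight decay $d/n$ and noise at temperature $1/n$. The equilibrium law is
$$\pi_n(\theta)\propto\exp\!\big(-n\widehat{\mathcal L}(\theta)-\tfrac d2\|\theta\|^2\big).$$
We assume only that the output $(v',W')$ has, given the data, a law within total variation $d^{-C}$ of $\pi_n$. Metropolis-adjusted Langevin steps achieve this from any initialization if run long enough. This is because a Metropolis–Hastings chain with everywhere positive target and proposal densities converges in total variation from every starting point (Tierney, 1994). The learner then resets its head, giving $\theta_{\rm pre}=(0,W')$.

**Theorem 4.1.** Let $\theta_{\rm rand}$ be an independent fresh network of width $M$. Let $\mathcal D$ be an independent sample of $d^{20C}$ examples from $\mathcal T_2$. For all sufficiently large $n$, the following hold.

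1. The laws of $(\theta_{\rm pre},\mathcal D)$ and $(\theta_{\rm rand},\mathcal D)$ are within total variation $2d^{-C}$.
2. With probability at least $1-2d^{-C}$, the learner's excess loss on $\mathcal T_1$ is at most $d^{-C}$, and the run from $\theta_{\rm pre}$ on $\mathcal T_2$ is stuck.
3. With probability at least $1-2d^{-C}$, the run from $\theta_{\rm rand}$ on $\mathcal T_2$ learns.

Appendix B.8 contains the proof. Ranks, spectra, weight norms, dormancy scores and sample estimates of OR all have nearly the same joint law for the two networks. No diagnostic that lacks information about the earlier task can detect the damage.

Some dependence between the two tasks is necessary. If $\mathcal T_2$ were independent of $\theta_{\rm pre}$, part 1 would force the two gains to have nearly the same law. Here the dependence is confined to a label component of relative size $d^{-15C}$.

## 5 Related Work

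**Diagnostics and their falsification.** Lyle et al. (2023) and Lewandowski et al. (2024) give empirical counterexamples to individual diagnostics. The closest work is Wang et al. (2026), whose trainability target, architecture and comparison with a random initialization we adopt. Their theorems concern three metrics and two specially constructed checkpoints. Ours quantify over checkpoints and over diagnostics, including those that use labels.

**Provable loss of plasticity.** Joudaki et al. (2026) identify invariant sets formed by frozen or cloned units. Zhao et al. (2026) prove that pretraining can nearly clone the two units of a ReLU network, after which SGD fails for an exponentially long time. These mechanisms can be seen in the weights, whereas the loss in Theorem 4.1 cannot. That theorem is similar in spirit to the undetectable backdoors of Goldwasser et al. (2022), which concern predictions and rely on cryptographic assumptions.

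**Spurious minima and fixed features.** ReLU networks with Gaussian inputs have spurious local minima (Safran and Shamir, 2018). Ding et al. (2019) choose labels to create such minima at any width. Polynomially many fixed features cannot approximate most high-degree single-index targets (Yehudai and Shamir, 2019), and Proposition 3.7 uses this kind of dimension count. Lemma 3.1 additionally controls the landscape away from the prescribed checkpoint, which is what lets other networks learn.

**Techniques.** Slow escape on high-degree targets is described by the information exponent of Ben Arous et al. (2021). Lemma 3.3 uses early alignment (Maennel et al., 2018) and layer balance (Du et al., 2018; Glasgow, 2024). It also adapts the normalized-margin argument of Lyu and Li (2020). The Hilbert space in Lemma 3.1 is the Drury–Arveson space (Arveson, 1998). Exponentiating a function of positive real part is a classical way to build peak functions (Rudin, 1980). Theorem 4.1 uses the Nishimori identity (see Zdeborová and Krzakala, 2016).

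## 6 Discussion and Conclusion

For two-layer ReLU networks of polynomial width, being as trainable as a fresh network on all tasks is a property that no admissible checkpoint has. A large labeled sample need not reveal which of two checkpoints will learn. Training can also cause the failure without leaving a statistical trace in the weights. Long-horizon guarantees for a diagnostic must therefore restrict the tasks, for example by making them independent of the checkpoint, or let the sample grow with the horizon.

The results have limits. The tasks are constructed, so the theorems do not dispute the measured accuracy of diagnostics on benchmarks. The gain $c$ is a small constant of order $C^{-5/2}$, and the exponents are not optimized. The batch size grows with the horizon, and training uses more examples than the diagnostic receives. Theorem 4.1 does not bound the sample size or time needed for the first task. Proving the learning half of the results for deep networks remains open.

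## Appendix A: Math Background

**Hermite expansion.** The rule $\mathsf H[\omega^{\otimes n}]=h_n(\omega^\top x)$, for unit $\omega$, extends to a linear isometry from symmetric $n$-tensors, with the Frobenius norm, into $L^2$. Different degrees have orthogonal images. If $g=\sum_n\mathsf H[T_n]$, then $\mathbb E\|\nabla g\|^2=\sum_n n\|T_n\|^2$.

Write $\mathrm{ReLU}=\sum_n\sigma_nh_n$. For even $n\ge2$,
$$\sigma_n=\frac{(-1)^{n/2-1}(n-3)!!}{\sqrt{2\pi\,n!}},\qquad \sigma_n^2=\Theta(n^{-5/2}).$$
Since $s\equiv2\pmod4$, we have $\gamma=\sigma_s\in(0,1)$.

**Gaussian identities.** Bessel's inequality gives $\|\mathbb E[g(x)x]\|\le\|g\|$. Integration by parts and Cauchy–Schwarz give
$$\mathbb E[g^2\|x\|^2]\le2d\|g\|^2+4\,\mathbb E\|\nabla g\|^2. \tag{3}$$
If $f$ is positively homogeneous of degree one, then $\mathbb E[f^2\|x\|^2]=(d+2)\|f\|^2$. If a unit vector $\omega$ makes angle $\vartheta$ with $w$, then (Tian, 2017)
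$$\mathbb E[\mathrm{ReLU}(w^\top x)\mathbb 1\{\omega^\top x>0\}x]=\tfrac{\|w\|}{2\pi}\big((\pi-\vartheta)\hat w+\omega\sin\vartheta\big). \tag{4}$$

**Random directions.** For a uniform unit vector $u$ and a fixed unit vector $b$,
$$\Pr(|\langle u,b\rangle|>d^{-1/4})\le2e^{-\sqrt d/2},\qquad \Pr(|\langle u,b\rangle|<\Delta)\le\sqrt d\,\Delta. \tag{5}$$

**Inexact descent.** Let $\theta^+=\theta-\eta(\nabla\mathcal E(\theta)+e)$. If $\nabla\mathcal E$ is $(1/\eta)$-Lipschitz on the segment from $\theta$ to $\theta^+$, then
$$\mathcal E(\theta^+)\le\mathcal E(\theta)-\tfrac\eta2\|\nabla\mathcal E(\theta)\|^2+\tfrac\eta2\|e\|^2. \tag{6}$$

## Appendix B: Proofs of the Results

### B.1 Proof of Lemma 3.1

If $B$ is empty, take $g=h_u$. Otherwise, let $\mathcal H$ be the Hilbert space of power series $F(w)=\sum_n\langle T_n,w^{\otimes n}\rangle$, with symmetric $T_n$ and $\|F\|_{\mathcal H}^2=\sum_n\|T_n\|^2$. The series with $\sum_n(1+n)^2\|T_n\|<\infty$ form a Banach algebra that contains $\Psi$. This justifies the termwise operations below, including evaluation on the unit sphere.

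*Step 1: $e^{-\Psi}$ is a contraction.* Multiplication by $\langle b,w\rangle$ sends $T_n$ to the symmetrization of $b\otimes T_n$. Hence multiplication by $\langle b,w\rangle^2$, denoted $Z_b$, is a contraction on $\mathcal H$. As a multiplication operator,
$$\Psi=\varepsilon\sum_{b\in B}(I-(1-\tau)Z_b)^{-1}.$$
If $F=(I-(1-\tau)Z_b)F'$, then $\langle F',F\rangle_{\mathcal H}\ge0$. Thus $\langle\Psi F,F\rangle_{\mathcal H}\ge0$ for all $F$, and $\|e^{-t\Psi}F\|_{\mathcal H}$ is nonincreasing in $t$. Since $e^{-\Psi}-I=-\int_0^1e^{-t\Psi}\Psi\,dt$, we obtain
$$\|e^{-\Psi}F\|_{\mathcal H}\le\|F\|_{\mathcal H},\qquad \|(e^{-\Psi}-I)F\|_{\mathcal H}\le\|\Psi F\|_{\mathcal H}.$$

*Step 2: high powers of $Z_b$ nearly annihilate the target.* Let $F_0=\langle u,w\rangle^s$ and $a_n=\max_b\|Z_b^nF_0\|_{\mathcal H}$, so that $a_0=1$. Write $u=tb+\sqrt{1-t^2}\,e$ with a unit vector $e\perp b$. For $n\ge1$ and $0\le i\le s$,
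$$\big\|\langle b,w\rangle^{2n+s-i}\langle e,w\rangle^i\big\|_{\mathcal H}^2=\binom{2n+s}{i}^{-1}\le\Big(\frac s{2n}\Big)^i .$$
Expanding $F_0$ and using (1) gives $a_n\le(d^{-1/4}+\sqrt{s/(2n)})^s$. By the choice of $s$,
$$\Sigma:=\sum_{n\ge0}(1+n)^3(1-\tau)^na_n=O(1+d^{-s/4}\tau^{-4})=O(1).$$

*Step 3: the perturbation is small with two derivatives.* Let $F=e^{-\Psi}F_0$. Let $R=w\cdot\nabla$, which multiplies the degree-$n$ term by $n$. For $i=0,1,2$, put
$$\Psi_i=R^i\Psi=\varepsilon\sum_{b\in B}\sum_{n\ge0}(2n)^i(1-\tau)^nZ_b^n .$$
The product rule gives
$$R^2(F-F_0)=s^2(e^{-\Psi}-I)F_0+e^{-\Psi}\big(\Psi_1^2-2s\Psi_1-\Psi_2\big)F_0 .$$
Each $\|\Psi_iF_0\|_{\mathcal H}$ is at most $4|B|\varepsilon\Sigma$. The operators $Z_b$ are commuting contractions, so $\|Z_b^nZ_{b'}^{n'}F_0\|_{\mathcal H}\le a_{\max(n,n')}$. Summing first over the smaller index gives $\|\Psi_1^2F_0\|_{\mathcal H}\le8(|B|\varepsilon)^2\Sigma$. With Step 1,
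$$\|R^2(F-F_0)\|_{\mathcal H}=O(d^{-16C}).$$

*Step 4: the labels.* The coefficients $T_n$ of $F$ vanish unless $n$ is even and $n\ge s$. Define $g=\gamma\sum_n\mathsf H[T_n]/\sigma_n$, summing over these $n$. The same formula applied to $F_0$ gives $h_u$. Since $(1+n)\sigma_n^{-2}=O(n^4)$, Step 3 yields
$$\|g-h_u\|^2+\mathbb E\|\nabla(g-h_u)\|^2=O(d^{-32C}).$$
This and (3) give the two bounds on $g$. For unit $\omega$, we have $\mathbb E[g\,\mathrm{ReLU}(\omega^\top x)]=\gamma\sum_n\langle T_n,\omega^{\otimes n}\rangle=\gamma F(\omega)$. Homogeneity gives (2). ∎

### B.2 Estimates shared by Lemmas 3.2 and 3.3

We write $\mathrm{poly}$ for a bound $d^{O(1)}$ whose exponent depends on $C$ but not on $D$. We write $\iota$ for any bound of the form $\mathrm{poly}\cdot d^{-2D}$. The constant $D$ is chosen last, so $\iota$ is smaller than each quantity $1/\mathrm{poly}$ that appears.

**Rescaling.** Divide the weights by $\sqrt\Lambda$, divide the labels by $\Lambda$, and multiply the learning rate by $\Lambda$. This maps SGD runs to SGD runs and preserves gains. In B.2–B.4 we use these units. Thus $\eta=d^{-2D}$ and $y=\bar y(x)+\zeta$ with $\bar y=f^\circ+g$. Moreover,
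$$\|f^\circ\|\le\iota,\qquad d^{-2C-2D}\le\|\theta_0\|^2\le\iota .$$
Always $\|f_\theta\|\le\|\theta\|^2/2$. Hence $\|\bar y\|=1+o(1)$ and $\mathcal L(\theta_0)=1+o(1)$.

**Updates.** Let
$$H_j=\mathbb E[(y-f_\theta(x))\mathbb 1\{w_j^\top x>0\}x],$$
and let $\widehat H_j$ be the corresponding mini-batch average. One step is
$$w_j^+=w_j+\eta v_j\widehat H_j,\qquad v_j^+=v_j+\eta\langle w_j,\widehat H_j\rangle .$$
By Bessel's inequality, $\|H_j\|\le\|\bar y-f_\theta\|$ and $\|H_j-\nabla G(w_j)\|\le\|f^\circ-f_\theta\|$. Expanding squares gives
$$\|w_j^+\|^2-(v_j^+)^2=\|w_j\|^2-v_j^2+\eta^2\big(v_j^2\|\widehat H_j\|^2-\langle w_j,\widehat H_j\rangle^2\big). \tag{7}$$
The right side is at least $(1-\eta^2\|\widehat H_j\|^2)(\|w_j\|^2-v_j^2)$. So $|v_j|\le\|w_j\|$ is preserved whenever $\eta\|\widehat H_j\|\le1$.

**Sampling error.** Let $\xi=d^{-2D}/K$. Call a run *accurate* if $\|\widehat H_j-H_j\|\le\xi$ for all $j$ at every step $k<K$ with $\|f_{\theta_k}\|\le4$. At such a step, Lemma 3.1 and Appendix A give
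$$\mathbb E\big[\|\widehat H_j-H_j\|^2\,\big|\,\theta_k\big]\le\frac1m\,\mathbb E[(y-f_{\theta_k})^2\|x\|^2]=O(d/m).$$
By Chebyshev's inequality and a union bound, a run is inaccurate with probability $O(Kd^{C+1}/(m\xi^2))\le d^{-2C}$.

From now on the run is accurate. The mini-batch gradient then differs from the population gradient by at most $\xi\|\theta\|$. At all steps considered below, $\|\bar y-f_\theta\|\le2$. Therefore $\|f_\theta\|\le4$ and $\|\widehat H_j\|\le3$.

**Smoothness.** By (2), $\nabla G$ is $\mathrm{poly}$-Lipschitz on the unit sphere. By (4), for fixed $f_\theta$, the vector $H_j$ is $\mathrm{poly}\cdot(1+\|\theta\|^2)$-Lipschitz in $\hat w_j$. For fixed $\hat w_j$, it is $1$-Lipschitz in $f_\theta\in L^2$. The maps $\theta\mapsto f_\theta$ and $w_j\mapsto\hat w_j$ have local Lipschitz constants at most $\|\theta\|$ and $1/\|w_j\|$.

Consequently, wherever all $w_j\ne0$ and $|v_j|\le\mathrm{poly}\cdot\|w_j\|$,
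$$\nabla\mathcal L\text{ has local Lipschitz constant at most }\mathrm{poly}\cdot(1+\|\theta\|^2). \tag{8}$$
The same argument with $g=0$ covers $\mathcal E(\theta):=\frac12\|f_\theta-f^\circ\|^2$.

**The masked gradient.** Put $t=\langle u,\hat w\rangle$, and let $\nabla_\circ$ denote the gradient on the sphere. From (2),
$$\nabla G(w)=\gamma e^{-\Psi(\hat w)}\big(st^{s-1}u-(s-1)t^s\hat w-t^s\nabla_\circ\Psi(\hat w)\big). \tag{9}$$
The denominator of the $b$-th term of $\Psi(\hat w)$ equals $\tau+(1-\tau)\sin^2(w,b)$. This gives two regimes.

- If $\sin(w,b)\le\sqrt\tau$ for some $b\in B$, then $\Psi(\hat w)\ge\varepsilon/(2\tau)\ge d^2/2$, and so
$$\|\nabla G(w)\|\le e^{-3d},\qquad |G(w)|\le e^{-3d}\|w\|. \tag{10}$$
- If $\sin(w,b)\ge\Delta/2$ for all $b\in B$, then
$$\Psi(\hat w)\le\tfrac12,\qquad \|\nabla_\circ\Psi(\hat w)\|\le32|B|\varepsilon\Delta^{-4}\le\Delta/8. \tag{11}$$

### B.3 Proof of Lemma 3.2

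Let $\varrho=\frac12\sqrt\tau\min_j\|w_j\|$, evaluated at $\theta_0$. Admissibility gives $\varrho\ge\|\theta_0\|/\mathrm{poly}$. In the ball of radius $\varrho$ around $\theta_0$, each neuron has turned by a sine of at most $\sqrt\tau/2$. So (8) and (10) apply throughout this ball. A step taken there has the form
$$\theta^+=\theta-\eta(\nabla\mathcal E(\theta)+e),\qquad \|e\|\le(\xi+e^{-3d})\|\theta\|\le\bar e:=4\xi\|\theta_0\| .$$

We show by induction that $\|\theta_k-\theta_0\|\le\varrho/2$ for all $k\le K$. Suppose this holds up to some $k<K$. Each step has length at most $6\eta\|\theta_0\|\le\varrho/2$, so (6) applies to steps $0,\dots,k$. Since $\mathcal E(\theta_0)=0$ and $\mathcal E\ge0$, summing (6) gives
$$\sum_{i\le k}\|\nabla\mathcal E(\theta_i)\|^2\le(k+1)\bar e^2 .$$
By Cauchy–Schwarz,
$$\|\theta_{k+1}-\theta_0\|\le2\eta(k+1)\bar e\le8d^{-4D}\|\theta_0\|\le\varrho/2 .$$
This closes the induction.

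Finally,
$$\mathcal L(\theta)=\mathcal E(\theta)-\langle f_\theta-f^\circ,g\rangle+\tfrac12(\|g\|^2+1),\qquad \langle f_\theta,g\rangle=\sum_jv_jG(w_j).$$
By (10), $\mathcal L(\theta_0)-\mathcal L(\theta_k)\le|\langle f_{\theta_k},g\rangle|+|\langle f_{\theta_0},g\rangle|\le e^{-3d}$. Since $\mathcal L(\theta_0)\ge\frac12$, the run is stuck. ∎

### B.4 Proof of Lemma 3.3

Define
$$N=\|\theta\|^2,\qquad \Gamma=\langle f_\theta,\bar y\rangle-\tfrac12\|f_\theta\|^2,\qquad r=\gamma/32 .$$
The loss equals a constant minus $\Gamma$. By (7), $|v_j|\le\|w_j\|$ throughout. A step changes $v_j$ and $w_j$ by at most $3\eta\|w_j\|$, so (8) holds along every step.

**Phase 1: alignment.** Let $k_1$ be the first step with $N\ge8s^2N_0$, where $N_0=\|\theta_0\|^2$. Before this step, $\|f_\theta\|\le\iota$, and hence $\|\widehat H_j-\nabla G(w_j)\|\le\iota$ for all $j$.

Consider an initially free neuron $(v,w)$, measured in units of its initial norm. Since $s$ is even, we may replace $u$ by $-u$ for this neuron and assume $\langle u,w_0\rangle\ge\Delta$. Write
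$$\rho=\|w\|,\qquad p=\langle u,w\rangle,\qquad q=w-pu,\qquad t=p/\rho,\qquad \varphi=G(\hat w).$$
We claim that, up to and including step $k_1$,
$$v\ge0,\qquad t\ge\Delta/2,\qquad \mathrm{dist}(\hat w,\mathrm{span}(u,w_0))\le\Delta/2. \tag{12}$$

This holds initially. Whenever it holds, freeness gives $\sin(w,b)\ge\Delta/2$ for all $b\in B$. Then (11) gives
$$\varphi\ge\varphi_{\min}:=\tfrac\gamma2(\Delta/2)^s\ge1/\mathrm{poly}.$$
By (9) and (11), before step $k_1$ we have
$$\widehat H=\varphi\Big(\frac st\,u-(s-1)\hat w+z\Big),\qquad \|z\|\le\frac\Delta8+\frac\iota{\varphi_{\min}}\le\frac\Delta4 .$$
In particular, $\langle\hat w,\widehat H\rangle\ge\varphi/2$. Put $\lambda=\eta v\varphi\in[0,\eta\rho]$, and let $z_\perp$ be the part of $z$ orthogonal to $u$. Using $s/t-(s-1)t\ge1$, the update gives
$$v^+\ge v+\tfrac12\eta\varphi\rho,\qquad \rho^+\ge\rho+\tfrac12\lambda,\qquad p^+\ge p,\qquad q^+=\Big(1-\frac{(s-1)\lambda}\rho\Big)q+\lambda z_\perp. \tag{13}$$

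The values of $\lambda$ used so far therefore sum to at most $2\rho$. So $q$ equals a multiple of $q_0$, with coefficient in $[0,1]$, plus a vector of norm at most $\Delta\rho/2$. This proves the distance bound in (12), and also
$$\sqrt{1-t^2}=\|q\|/\rho\le1/\rho+\Delta/2. \tag{14}$$
If $\rho\le2$, then $t\ge\Delta/2$ because $p\ge\Delta$. If $\rho>2$, the same bound follows from (14) and $p>0$. This proves (12) by induction.

By (13), $\rho+v$ grows by a factor of at least $1+\eta\varphi_{\min}/2$ per step. A free neuron initially holds at least a $1/\mathrm{poly}$ share of $N_0$, so $\eta k_1\le\mathrm{poly}$.

A covered neuron has $\|\widehat H_j\|\le\iota$ as long as (10) applies to it. Over $k_1$ steps, it therefore changes by a relative amount of at most $\iota$. By induction, (10) applies to it throughout Phase 1.

We also need $v$ to keep pace with $\rho$ for free neurons. We have $\|\widehat H\|\le2s\varphi/t$ and $\varphi\le t^2$. By (7) and (13), one step increases $\rho^2-v^2$ by at most
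$$\eta^2v^2\|\widehat H\|^2\le4s^2\eta^2v^2\varphi\le\eta v\varphi\rho\le(v^+)^2-v^2 .$$
Summing gives $v^2\ge(\rho^2-1)/2$.

At step $k_1$, call a free neuron *large* if $\rho\ge s$. All other neurons together contribute at most $2s^2N_0\le N/4$ to $N$. For a large neuron, $v\ge\rho/2$, and (14) gives $t^s\ge(1-4/s^2)^{s/2}\ge\frac12$. Hence $\varphi\ge\gamma/4$, and
$$vG(w)=v\rho\varphi\ge\gamma(\rho^2+v^2)/16 .$$
The other free neurons have $vG(w)\ge0$. The covered neurons contribute $o(N)$ to $\langle f_\theta,g\rangle$, by (10). Also $|\Gamma-\langle f_\theta,g\rangle|\le\iota N$. Therefore, at step $k_1$,
$$\Gamma/N\ge3\gamma/64-o(1)\ge r. \tag{15}$$

**Phase 2: growth.** Let $k_2$ be the first step after $k_1$ with $N\ge r$. The neurons now interact, and we track only the ratio $Q=\Gamma/N$. By homogeneity,
$$\mu:=\langle\theta,\nabla\Gamma\rangle=2\Gamma-\|f_\theta\|^2 .$$
For $k_1\le k<k_2$, we have $|Q|\le2$ and $\mu^2/N\le\|\nabla\Gamma\|^2\le4N$. Accuracy and (8) give
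$$|N^+-N-2\eta\mu|\le\eta\iota N,\qquad \Gamma^+\ge\Gamma+\eta\mu^2/N-\eta\iota N .$$
Combining these,
$$\Gamma^+-QN^+\ge\eta\mu(\mu/N-2Q)-\eta\iota N=-\eta\mu\|f_\theta\|^2/N-\eta\iota N. \tag{16}$$

Suppose that $Q\ge r/2$ at all steps of this phase so far. Since $\|f_\theta\|^2\le N^2/4$ and $N<r$, we get $\mu\ge3rN/4$. Hence
$$N^+-N\ge\eta\mu\ge3\eta rN/4 .$$
The elapsed time $\eta(k-k_1)$ is therefore $O(D\log d)$. Dividing (16) by $N^+\ge N$ gives
$$Q^+-Q\ge-\eta\mu/4-\eta\iota\ge-(N^+-N)/4-\eta\iota .$$
Now sum from step $k_1$, using (15) and $N^+\le(1+3\eta)^2N\le3r/2$. This gives $Q^+\ge r-3r/8-o(1)\ge r/2$, so the supposition persists. We conclude that
$$\Gamma(\theta_{k_2})\ge r^2/2,\qquad \eta k_2\le\mathrm{poly}+O(D\log d)<d^D=\eta k_0 .$$

**Phase 3: the gain persists.** We show by induction that $\Gamma\ge r^2/3$ and $N\le6d^D$ for $k_2\le k\le k_0$. While these bounds hold, $\|\bar y-f_\theta\|\le\|\bar y\|\le2$. Also $\mu=2\langle f_\theta,\bar y-f_\theta\rangle\le\|\bar y\|^2/2\le2$. Therefore
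$$N^+-N\le2\eta\mu+2\eta\xi N+9\eta^2N\le5\eta .$$
The constant in (8) is at most $1/\eta$, so (6) applied to $-\Gamma$ gives $\Gamma^+\ge\Gamma-\eta\xi^2N/2$. Over at most $k_0$ steps, $N$ increases by at most $5d^D$ and $\Gamma$ decreases by at most $3d^{-2D}$. This closes the induction.

Since $\Gamma(\theta_0)=o(1)$ and $\mathcal L(\theta_0)=1+o(1)$, we obtain $\mathcal G^{(k_0)}\ge c:=r^2/4$. ∎

### B.5 Proof of Theorem 3.4

Let $B=\{\hat w_1,\dots,\hat w_M\}$. By (5), some unit vector $u$ satisfies (1). Take the task $\mathcal T(u,B,f_\theta)$. Every neuron of $\theta$ is covered, so Lemma 3.2 gives part 1.

Consider a fresh row $w$. Except with probability $e^{-\Omega(\sqrt d)}$, its norm lies in $[\frac12,2]$, and $\hat w$ has inner product at most $d^{-1/4}$ in absolute value with $u$ and with every $b\in B$. Then every $b$ is at distance at least $\frac12$ from $\mathrm{span}(u,w)$. By (5), also $|\langle u,\hat w\rangle|\ge\Delta$ except with probability $\sqrt d\,\Delta$.

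Thus up to $d^C$ fresh neurons are all admissible and free, except with probability $2d^{-3C/2}$. Lemma 3.3 now gives parts 2 and 3. The initial losses were computed in B.2. ∎

### B.6 Proofs of Theorem 3.5 and Corollary 3.6

For rows $w,w'$ of different checkpoints, let $e_{w,w'}$ be the unit vector along the component of $w'$ orthogonal to $w$. By (5) and a union bound, there is a unit vector $u$ such that, for all rows and all such pairs,
$$\Delta\le|\langle u,\hat w\rangle|\le d^{-1/4},\qquad |\langle u,e_{w,w'}\rangle|\le d^{-1/4}.$$
It follows that
$$\mathrm{dist}(\hat w',\mathrm{span}(u,w))=\sin(w,w')\,\mathrm{dist}(e_{w,w'},\mathrm{span}(u,w))\ge d^{-C}/2\ge\Delta .$$

Let $B_I$ consist of the row directions of the checkpoints outside $I$, and set $\mathcal T_I=\mathcal T(u,B_I,0)$. Checkpoints outside $I$ have only covered neurons, and checkpoints in $I$ have only free neurons. Lemmas 3.2 and 3.3 give part 1.

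For one example, the Kullback–Leibler divergence between $\mathcal T_I$ and the single-index task is $\|g-h_u\|^2/2\le d^{-30C}/2$. Additivity and Pinsker's inequality give part 2.

For the corollary, the samples from the two tasks are within total variation $2d^{-5C}$. So any diagnostic identifies $I$ with probability at most $\frac12+d^{-5C}$. Except with probability $2d^{-2C}$, the checkpoint in $I$ learns and the other is stuck. Adding the two bounds proves the claim. ∎

### B.7 Proof of Proposition 3.7

Let $h=h_n(u^\top x)$. Let $\Omega$ be the set of inputs whose activation pattern is constant on the ball of radius $\varrho$ around $\theta$. By regularity, $\Pr(\Omega)\to1$ as $\varrho\to0$. The fourth moment of $h$ does not depend on $u$. So we can fix $\varrho>0$ with $\|h\mathbb 1_{\Omega^c}\|\le d^{-C}/2$ for all $u$.

For $x\in\Omega$, the map $\theta'\mapsto f_{\theta'}(x)$ is a polynomial of degree at most $L$ on this ball. Its coefficients grow at most linearly in $x$. Hence all the functions $f_{\theta'}\mathbb 1_\Omega$ lie in one subspace $V\subset L^2(\Omega)$ of dimension at most $(2d^C)^L$.

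Set $g=h\mathbb 1_\Omega-\mathrm{Proj}_Vh$. Then $\langle f_{\theta'},g\rangle=0$ throughout the ball. There the loss equals $\frac12\|f_{\theta'}-f_\theta\|^2$ plus a constant, so $\theta$ is a local minimum.

The operator $\mathbb E_u[h\otimes h]$ has squared Hilbert–Schmidt norm $\mathbb E\langle u,u'\rangle^{2n}\le(2n/d)^n$, where $u'$ is an independent copy of $u$. Therefore
$$\mathbb E_u\|\mathrm{Proj}_Vh\|^2\le(2d^C)^L(2n/d)^{n/2}=o(d^{-3C}).$$
By Markov's inequality, $\|\mathrm{Proj}_Vh\|\le d^{-C}/2$ with probability at least $1-d^{-C}$. On this event, $\|g-h\|\le d^{-C}$. ∎

### B.8 Proof of Theorem 4.1

The law $\pi_n$ is the posterior of $\theta^*$ given the examples of $\mathcal T_1$. Couple the learner's output with an exact posterior sample $\theta''$, so that they agree except with probability $d^{-C}$. By Bayes' rule,
$$(\text{data},\theta'')\ \text{ and }\ (\text{data},\theta^*)\ \text{ have the same law.} \tag{17}$$

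*Part 1.* By (17), the laws of $\theta_{\rm pre}$ and $\theta_{\rm rand}$ are within total variation $d^{-C}$. As in B.6, replacing $\mathcal D$ by a sample from $y=\Lambda(h_u(x)+\zeta)$ changes either joint law by at most $d^{-5C}$. This new sample is independent of both checkpoints, because $u$ is. The triangle inequality gives the claim.

*Part 2.* Choose a compact set $\mathcal K$ of prior probability at least $1-d^{-2C}$ on which all $v_j\ne0$, all row norms lie in $[\frac12,2]$, and the rows span distinct lines. For $\theta\in\mathcal K$, the closure of the set where $f_\theta$ is not differentiable is $\bigcup_jw_j^\perp$. So $f_\theta$ determines the lines spanned by the rows.

By compactness, there is $\chi\in(0,d^{-C})$ with the following property. If $\theta,\tilde\theta\in\mathcal K$ and $\|f_\theta-f_{\tilde\theta}\|\le2\chi$, then each row $w$ of $\theta$ satisfies $\sin(w,\tilde w)\le\sqrt\tau/2$ for some row $\tilde w$ of $\tilde\theta$.

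Let $\hat\theta$ minimize $\widehat{\mathcal L}$ over $\mathcal K$. By the uniform law of large numbers, for all large $n$,
$$\Pr\big(\theta^*\in\mathcal K\text{ and }\|f_{\hat\theta}-f_{\theta^*}\|\le\chi\big)\ge1-2d^{-2C}.$$
Since $\hat\theta$ depends only on the data, (17) gives the same bound for $\theta''$. On both events, $\|f_{\theta''}-f_{\theta^*}\|\le2\chi$. The excess loss of $\theta''$ is then at most $2\chi^2\le d^{-C}$.

By (5), the teacher's directions satisfy (1) except with probability $e^{-\Omega(\sqrt d)}$. When all these events and the coupling hold, $\theta_{\rm pre}$ is admissible, computes the zero function, and has only covered neurons. Lemma 3.2 applies, and the failure probabilities sum to less than $2d^{-C}$.

*Part 3.* Condition on $(\theta^*,u)$ and apply the argument of B.5 with $B=B^*$. ∎
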